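# The Price of Convexity in Information Maximization: Sharp Label Thresholds for Semi-supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels it costs to make *information maximization* convex. Squared-loss mutual information regularization (SMIR) achieves convexity by outweighing its information term with a ridge penalty. We treat all objectives of this kind at once, with any information measure, link, loss and tuning. For linear classifiers with $d$ Gaussian nuisance features and $u\gg d$ unlabeled data, there is an all-or-nothing threshold at $d/(2\ln(u/d))$ labels. Below it, every such objective does no better than guessing, even on noiseless problems that a nonconvex objective solves from one label. Above it, these problems are solved exactly by least squares constrained to output probabilities on the unlabeled data. We also find the sharp thresholds for $u\propto d$ and for exact multi-class recovery.

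## 1. Introduction

Semi-supervised learning needs some principle that ties unlabeled data to labels. The *information maximization principle* prefers classifiers whose predictions carry much information about their inputs (Grandvalet & Bengio, 2004; Gomes et al., 2010). Its objectives are usually nonconvex.

Niu et al. (2013) removed this difficulty with *squared-loss mutual information regularization* (SMIR). The squared-loss mutual information (SMI) of a linear model is quadratic, so a ridge penalty above an explicit threshold makes the problem convex. Other smooth information measures can be convexified in the same way. We ask what is lost in doing so. *How many labels does the best convex information regularizer need, and which regularizer is it?*

We answer both questions for data whose discriminative direction is hidden among $d$ Gaussian directions of larger variance. Let there be $u\gg d$ unlabeled data and two noiseless classes. Nonconvex SMI maximization then needs one label, whereas SMIR is at chance level with any $o(d)$ labels. The best convex regularizer needs
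$$\frac{d}{2\ln(u/d)}$$
labels. With slightly fewer, all convex regularizers are at chance level, even one chosen by an oracle that knows the hidden labels.

The optimal regularizer has no information term. It only requires the outputs on unlabeled data to be probabilities, which SMIR enforces by clipping after training. With $c$ classes, its threshold falls by the factor $c-1$, which is twice the SMI of the problem.

Section 2 defines the class of objectives and the optimal algorithm. Section 3 states the thresholds, Section 4 compares them with earlier results, and Section 5 gives numerical values. All proofs are in the appendix.

## 2. Convex Information Regularization (CIR)

This section isolates the mechanism that makes SMIR convex.

### 2.1. Preliminaries

There are $n=l+u$ feature vectors, of which the first $l\ge1$ are labeled. They form the rows of $X$, and $Y\in\{0,1\}^{n\times c}$ is the class indicator matrix. Subscripts $l$ and $u$ select labeled and unlabeled rows. A parameter matrix $W$ produces the outputs $XW$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

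Up to a constant, SMIR minimizes
$$\frac1{2l}\|X_lW-Y_l\|_F^2-\frac{\gamma c}{2n}\|XW\|_F^2+\frac\lambda2\|W\|_F^2. \tag{1}$$
Niu et al. take $X=K^{1/2}D^{-1/2}$, where $K$ is a nonnegative kernel matrix and $D$ is its degree matrix. Then $\|X\|=1$, and they prove strict convexity for $\lambda>\gamma c/n$.

For binary problems we use their reduction: the labels are $\pm1$, $W$ is a single column $w$, and $x$ is classified by the sign of $x^\top w$. The error probability on a fresh point is $\operatorname{err}(w)$, with ties broken by a fair coin.

### 2.2. Basic model

An estimate of the information between inputs and predicted labels depends on the empirical distribution of the outputs, and hence not on their order. We therefore consider
$$J(W)=H(XW)+\frac\lambda2\|W\|_F^2,\qquad\lambda\ge0, \tag{2}$$
where $H$ takes values in $\mathbb R\cup\{+\infty\}$ and is invariant under permutations of the $u$ unlabeled rows. The function $H$ contains the loss, the link, the information term and any constraints.

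**Definition 1.** Objective (2) is a *convex information regularizer* (CIR) if it is convex in $W$, and stays convex when $X$ is replaced by any matrix with $n$ rows and norm at most $\|X\|$.

We allow $H$ and $\lambda$ to be chosen after seeing all data and all hidden labels.

**Theorem 1.** *Define*
$$G(F)=H(F)+\frac{\lambda\|F\|_F^2}{2\|X\|^2},\qquad Q(W)=\|W\|_F^2-\frac{\|XW\|_F^2}{\|X\|^2},$$
*so that*
$$J(W)=G(XW)+\frac\lambda2Q(W). \tag{3}$$

*(i) $J$ is a CIR if and only if $G$ is convex.*

*(ii) Suppose that $Xw^*\in\{\pm1\}^n$ for some $w^*$, and that $\psi$ is even and twice differentiable. If $\sum_{i\le n}\psi(x_i^\top w)+\frac\lambda2\|w\|^2$ is convex for this one $X$, then its sum with any convex loss on the labeled outputs is a CIR.*

*Remark 1.* SMIR is a CIR exactly when $\lambda\ge\gamma c\|X\|^2/n$, and $\frac\lambda2Q$ is its regularizer at equality. Entropy regularization (Grandvalet & Bengio, 2004), regularized information maximization (Gomes et al., 2010) and expectation regularization (Mann & McCallum, 2007) also have the form (2), and are CIRs once $\lambda$ is large enough.

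A convex symmetric $G$ never increases when unlabeled outputs are averaged with each other. By (3), a CIR can thus reward spread-out predictions only through $Q$, whatever information measure it was built from.

### 2.3. Proposed algorithm

We drop the ridge penalty from (1) and require valid probabilities during training:
$$\min_W\ \frac1{2l}\|X_lW-Y_l\|_F^2-\frac{\gamma c}{2n}\|XW\|_F^2\quad\text{s.t.}\quad XW\ge0,\ \ XW\mathbf 1=\mathbf 1. \tag{4}$$
In the binary reduction, the constraint is $\|Xw\|_\infty\le1$. For $\gamma=0$ we call (4) *simplex-constrained least squares* (SCLS). It is a convex quadratic program and a CIR, and it has no hyperparameters.

## 3. Label Complexity Bounds

Fix $\sigma>1$, so that principal components do not reveal the classes. The data are i.i.d. from one of two models, where $z\sim N(0,I_d)$ is independent of everything else.

- **Binary model.** Here $x=(t,\sigma z)$. The pair $(t,y)\in\mathbb R\times\{\pm1\}$ has any fixed law that is invariant under $(t,y)\mapsto(-t,-y)$ and has $\mathbb Et^2=1$. This includes Gaussian mixtures with arbitrarily small Bayes error. The model is *noiseless* if $t=y$, and then the target is $w^*=(1,0)$.
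- **Multi-class model.** Here $x=(e_y,\sigma z)$, where $y$ is uniform on $\{1,\dots,c\}$, $e_y$ is a standard basis vector, and $c\ge2$ is fixed. The target $W^*$ stacks $I_c$ above a zero matrix, so that $XW^*=Y$.

We begin with an elementary baseline.

**Proposition 2.** *Let $\gamma>0$. In the noiseless binary model with $n>d+1$, the target is almost surely the unique solution of (4). The same holds in the multi-class model if $n>d+c$ and every class has a labeled point.*

From now on $d\to\infty$, and "w.h.p." means with probability tending to one. The *abundant regime* is
$$u/d\to\infty,\qquad \ln u=o(d),\qquad\text{with}\quad L:=2\ln(u/d).$$
A *CIR solution* is a parameter that is the unique minimizer of some CIR. Uniqueness holds under strict convexity, and it is needed to exclude objectives such as $J\equiv0$.

**Theorem 3.** *Consider the binary model in the abundant regime, and fix $\varepsilon,\eta\in(0,1/2)$.*

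*(i) If $l\le(1-\varepsilon)d/L$, then w.h.p. every CIR solution $w$ satisfies $|\operatorname{err}(w)-1/2|\le\eta$.*

*(ii) If $l\ge(1+\varepsilon)d/L$ and the model is noiseless, then w.h.p. $w^*$ is the unique solution of SCLS.*

*(iii) For CIRs of the SMIR form (1), the conclusion of (i) holds whenever $l=o(d)$.*

The threshold has a simple explanation. The nuisance features alone can fit $l$ labels, and this fit has unlabeled outputs of standard deviation $\sqrt{l/d}$. The remaining degrees of freedom can repair roughly $d$ outliers, which brings the largest output down to $\sqrt{lL/d}$. While this is below one, the spurious fit is less confident than the truth everywhere, and no CIR can prefer the truth to it. The proof builds such a rival for every classifier that is correlated with the labels.

*Remark 2.* For whitened features, $X^\top X\propto I$ and $Q=0$. Adding the probability constraint to SMIR then gives SCLS at $\lambda=\gamma c\|X\|^2/n$, and gives the problem of Proposition 2 at every smaller $\lambda$. The number of labels thus jumps from $d/L$ to one exactly at the convexity threshold of Niu et al.

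For fewer unlabeled data, let $g\sim N(0,1)$ and define
$$\Psi(\alpha,\beta)=\min_{\tau\in\mathbb R}\big\{\alpha(1+\tau^2)+\beta\,\mathbb E(g-\tau)_+^2\big\}.$$

**Theorem 4.** *Consider the noiseless binary model with $l/d\to\alpha$ and $u/d\to\beta$, where $\alpha,\beta\in(0,\infty)$.*

*(i) If $\Psi(\alpha,\beta)<1$, there is $c_0=c_0(\alpha,\beta,\sigma)>0$ such that w.h.p. every CIR solution has error at least $c_0$.*

*(ii) If $\Psi(\alpha,\beta)>1$, then w.h.p. $w^*$ is the unique solution of SCLS.*

Finally, the SMI of a problem with uniform class prior is $\frac c2\mathbb E\sum_yp(y\mid x)^2-\frac12$. In the multi-class model it equals $(c-1)/2$.

**Theorem 5.** *Consider the multi-class model in the abundant regime. Fix $\varepsilon\in(0,1/2)$ and let*
$$l^*=\frac d{(c-1)L}=\frac{d}{4\,\mathrm{SMI}\cdot\ln(u/d)}.$$
*If $l\le(1-\varepsilon)l^*$, then w.h.p. $W^*$ is not a CIR solution. If $l\ge(1+\varepsilon)l^*$, then w.h.p. $W^*$ is the unique solution of SCLS.*

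Thus more classes require fewer labels in total. An uninformative classifier has outputs near $1/c$, which leaves a spurious fit less room before it turns negative.

*Remark 3.* The lower bound in Theorem 5 concerns exact recovery of the posterior only, and all positive results assume noiseless classes. Theorem 1 applies to any features, but Theorems 3–5 concern linear features and do not cover Gaussian-kernel SMIR. Graph regularizers, and relaxations that optimize over $ww^\top$, fall outside Definition 1.

## 4. Related Works

The closest analysis is that of Feofanov et al. (2023), which extends Mai & Couillet (2021). Their objective is essentially binary SMIR with linear features. They compute its asymptotic error when $n\propto d$, and compare it with a few other losses experimentally. Our results optimize over the whole convex class and allow $u$ to be nearly exponential in $d$. They also show that quadratic objectives can be suboptimal by an unbounded factor.

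Earlier impossibility results address other questions. Krijthe & Loog (2018) ask whether unlabeled data can help under every possible labeling, and Ţifrea et al. (2023) prove minimax bounds for Gaussian mixtures. Celentano & Montanari (2022) establish barriers for convex penalties on the coefficients in supervised regression, which is similar in spirit to our aim. Our barrier persists where efficient algorithms exist: Davis et al. (2021) cluster Gaussian mixtures with unknown covariance in polynomial time from $\tilde O(d^2)$ points.

Bounding the outputs of a linear filter is a classical convex method in blind equalization (Kennedy & Ding, 1992; Vembu et al., 1994). Binary SCLS is its semi-supervised analogue. Krijthe & Loog (2017) constrain least squares differently, to the fits obtainable from soft labelings.

The curve $\Psi=1$ and the rate $d/(2\ln(u/d))$ are the *weak neighborliness* thresholds of Donoho & Tanner (2005; 2009); see also Stojnic (2009) and Amelunxen et al. (2014). Indeed, binary SCLS fails precisely when the labeled points $y_iz_i$ lie on a common supporting hyperplane of $\operatorname{conv}\{y_iz_i:i\le n\}$. Theorems 3(ii) and 4(ii) translate this known geometry, and we include a short proof for completeness. The new contributions are the matching lower bounds over all CIRs, the collapse to chance level, and the multi-class law.

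Our tools are majorization (Marshall et al., 2011) and Gaussian comparison (Gordon, 1985; 1988). Lemma 7 is a form of Gordon's escape argument, and Lemma 8 is related to Kashin representations (Lyubarskii & Vershynin, 2010).

## 5. Numerical Values

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The minimizer in $\Psi$ satisfies
$$\alpha\tau=\beta\,\mathbb E(g-\tau)_+, \tag{5}$$
so $\tau>0$ and $\Psi=\alpha+\beta\Phi(-\tau)$. The curve $\Psi=1$ is therefore
$$\beta=\tau/\phi(\tau),\qquad\alpha=1-\tau\Phi(-\tau)/\phi(\tau).$$

*Table 1.* Labels needed by the best CIR, evaluated from Theorem 4. No simulation is involved.

| Unlabeled data per dimension | 1.42 | 4.13 | 37.0 | 677 | 29,900 |
|---|---|---|---|---|---|
| Labels per dimension | 0.562 | 0.344 | 0.157 | 0.086 | 0.053 |

About four unlabeled points per dimension save two thirds of the labels that supervised least squares needs for exact recovery. Further gains come very slowly. In every column, the nonconvex problem needs a single label.

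## 6. Conclusions

We found the exact label cost of convex information maximization for linear classifiers with Gaussian nuisance features. No choice of information measure improves on the threshold obtained by requiring the outputs to be probabilities. That requirement saves a logarithmic factor, while giving up convexity removes the dependence on the dimension altogether.

# Appendix: Supplementary Material

## A. Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* (i) Replacing $X$ by $\|X\|I_n$ turns $J$ into $G(\|X\|W)$, so $G$ must be convex. Conversely, replacing $X$ by $X'$ gives
$$G(X'W)+\tfrac\lambda2\big(\|W\|_F^2-\|X'W\|_F^2/\|X\|^2\big),$$
which is convex if $G$ is convex and $\|X'\|\le\|X\|$.

(ii) At $w=aw^*$, the Hessian is $\psi''(a)X^\top X+\lambda I$. Hence $\psi''(a)\ge-\lambda/\|X\|^2$ for all $a$, and $G$ is convex. □

*Proof of Proposition 2.* The target has zero loss and maximizes $\|XW\|_F$ over the feasible set. Every solution must do both, so all its output rows are vertices of the simplex.

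Let $Z$ have rows $z_i$, and condition on $Y$. Since $n-c>d$, a fixed vector outside the column space of $Y$ almost surely lies outside that of $(Y,Z)$. There are finitely many vectors in $\{0,1\}^n$, so the outputs of any solution are constant on each class. Zero loss then gives $XW=Y$, and $X$ has full column rank almost surely.

In the binary case the same argument gives $Xw=\pm y$, and one label fixes the sign. □

## B. Derivation of the Label Bounds

### B.1. Definitions and tools

A Gaussian matrix or vector has i.i.d. $N(0,1)$ entries, and $\mathbf g$ denotes a Gaussian vector. In statements that hold w.h.p., the $o(1)$ terms are uniform over all quantified variables.

We use three standard facts (Davidson & Szarek, 2001; Gordon, 1985; 1988).

1. A 1-Lipschitz function of $\mathbf g$ has variance at most 1. Each of its tails at distance $\theta$ from the mean has probability at most $e^{-\theta^2/2}$.
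2. If $m=o(N)$, all singular values of an $N\times m$ Gaussian matrix are $(1+o(1))\sqrt N$ w.h.p.
3. Let $Z$ be an $N\times m$ Gaussian matrix, $S$ a compact set of unit vectors, $\omega$ a continuous function, and $r\ge0$. Then

$$\mathbb E\max_{s\in S}\{\omega(s)+r\|Z^\top s\|\}\le\mathbb E\max_{s\in S}\{\omega(s)+r\,\mathbf g^\top s\}+r\sqrt m, \tag{6}$$
$$\mathbb E\max_{s\in S}\{\omega(s)-r\|Z^\top s\|\}\le\mathbb E\max_{s\in S}\{\omega(s)+r\,\mathbf g^\top s\}-r\sqrt{m-1}, \tag{7}$$
$$\mathbb E\min_{\|b\|=1}\max_{s\in S}s^\top Zb\ge\mathbb E\max_{s\in S}\mathbf g^\top s-\sqrt m. \tag{8}$$

**Definition 2.** A *rival* of $W$ is a parameter $W'\ne W$ such that $X_lW'=X_lW$, $Q(W')\le Q(W)$, and $X_uW'=\Pi X_uW$ for some doubly stochastic matrix $\Pi$.

**Lemma 6 (Comparison Lemma).** *If $W$ has a rival, then no nonzero multiple of $W$ is a CIR solution.*

*Proof.* By Birkhoff's theorem, $\Pi$ is a convex combination of permutation matrices. Since $G$ is convex and symmetric, (3) gives $J(W')\le J(W)$. Definition 2 is invariant under a common rescaling of $W$ and $W'$. □

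We obtain $\Pi$ from one of two criteria. Let $T_k(f)$ be the average of the $k$ largest entries of $f\in\mathbb R^u$.

**(M1)** If $f'$ and $f$ have equal sums and $T_k(\pm f')\le T_k(\pm f)$ for all $k\le u/2$, then $f'=\Pi f$ for some $\Pi$. This is the Hardy–Littlewood–Pólya theorem, because the inequalities for $-f$ supply those for $f$ with $k>u/2$.

**(M2)** If the rows of $P$ are probability vectors and $P$ has the same column sums $u_1,\dots,u_c>0$ as $Y_u$, then $P=\Pi Y_u$. Indeed, take $\Pi_{ij}=P_{i,y_j}/u_{y_j}$.

**Lemma 7 (Hitting Lemma).** *Let $Z_1,Z_2$ be independent Gaussian matrices of sizes $N\times m_1$ and $N\times m_2$. Let $r_1,r_2\ge0$ satisfy $r_1^2+r_2^2=1$, and let $\mathcal C\subset\mathbb R^N$ be compact and convex. Suppose that*
$$\theta:=r_2\sqrt{m_2-1}-r_1\sqrt{m_1}-\mathbb E\operatorname{dist}(\mathbf g,\mathcal C)>0.$$
*With probability at least $1-e^{-\theta^2/8}$, for all $\|v\|\le r_1$ and $\|\xi\|\le\theta/2$ there is $\|e\|\le r_2$ with $\xi+Z_1v+Z_2e\in\mathcal C$.*

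*Proof.* Let
$$M=\max_{\|s\|=1}\Big\{r_1\|Z_1^\top s\|-r_2\|Z_2^\top s\|-\max_{f\in\mathcal C}s^\top f\Big\}.$$
Apply (7) given $Z_1$, and then (6). The two Gaussian vectors combine into one, and $\mathbf g^\top s-\max_{f\in\mathcal C}s^\top f\le\operatorname{dist}(\mathbf g,\mathcal C)$. Hence $\mathbb EM\le-\theta$. Since $M$ is 1-Lipschitz, $M\le-\theta/2$ with the stated probability.

If $\{\xi+Z_1v+Z_2e:\|e\|\le r_2\}$ missed $\mathcal C$, a strictly separating unit vector would give $M>-\|\xi\|\ge-\theta/2$. □

A rival must preserve the labeled outputs and the sum of the unlabeled outputs. To encode both conditions, set $z_0=Z_u^\top\mathbf 1/\sqrt u$. Let $R$ have rows $z_0,z_1,\dots,z_l$, let $V$ be its row space, and let $P_V$ be the projection onto $V$. With a fresh Gaussian vector $z_0'$, put
$$\tilde Z=Z_u+\mathbf 1(z_0'-z_0)^\top/\sqrt u.$$
Then $R$ and $\tilde Z$ are independent Gaussian matrices, and w.h.p.
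$$\|(Z_u-\tilde Z)b\|_\infty\le2\sqrt{d/u}\,\|b\|\quad\text{for all }b. \tag{9}$$

**Lemma 8 (Flattening Lemma).** *In the abundant regime with $l\le d/L$, the following hold w.h.p.*

*(a) For every $v\in V$ there is $e\in\ker R$ with $\|e\|\le L^{-1/3}\|v\|$ and $\|Z_u(v+e)\|_\infty\le(\sqrt L+o(1))\|v\|$.*

*(b) For every $\xi\in\mathbb R^u$ there is $e\in\ker R$ with $\|e\|\le3\|\xi\|/\sqrt d$ and $\|\xi+Z_ue\|_\infty\le4\sqrt{L/d}\,\|\xi\|$.*

*In the regime of Theorem 4 with $\alpha<1$, there is a constant $C$ such that the following holds w.h.p.*

*(c) For every $v\in V$ there is $e\in\ker R$ with $\|v+e\|+\|Z_u(v+e)\|_\infty\le C\|v\|$.*

*Proof.* Condition on $R$. Apply Lemma 7 to the restrictions of $\tilde Z$ to $V$ and $\ker R$, so that $m_1=l+1$ and $m_2=d-l-1$. Take $\mathcal C=[-\tau,\tau]^u$, for which
$$\mathbb E\operatorname{dist}(\mathbf g,\mathcal C)^2=u\,\mathbb E(|g|-\tau)_+^2\le ue^{-\tau^2/2}.$$
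In each case below, the claim follows by rescaling and (9).

For (a) and (b), let $\tau^2=L+2\ln L$. The last bound is then $d/L$, and $m_1\le2d/L$.

For (a), take $r_2/r_1=L^{-1/3}$. Then $\theta\ge(1-o(1))L^{-1/3}\sqrt d\to\infty$, and $\tau/r_1=\tau\sqrt{1+L^{-2/3}}=\sqrt L+o(1)$.

For (b), take $r_1=0$. Then $\theta=(1-o(1))\sqrt d$, so $\xi$ may be rescaled to norm $\sqrt d/3$.

For (c), take a small constant $r_1>0$ and a large constant $\tau$, so that $\theta$ is of order $\sqrt d$. □

### B.2. Proof of Theorem 3(i) and (iii)

Write $w=(a,b/\sigma)$, so that $Xw=at+Zb$, where $t$ now also denotes the vector $(t_i)$. The first step controls the sorted outputs of all classifiers. The second step constructs the rivals.

#### B.2.1. Step 1

For an integrable random variable $U$ and $p\in(0,1)$, the mean of the top $p$-fraction of $U$ is
$$\mathcal T_p(U)=\min_\zeta\{\zeta+\mathbb E(U-\zeta)_+/p\}.$$
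In particular, $T_k(f)$ is $\mathcal T_{k/u}$ of the empirical law of $f$.

Let $\mu(p)=\mathcal T_p(g)$ and $\zeta_p=\Phi^{-1}(1-p)$. Both are decreasing in $p$, and both equal $\sqrt{2\ln(1/p)}+o(1)$ as $p\to0$. For $k_0=\lceil dL^2\rceil$, this gives $\mu(k_0/u)=\sqrt L+o(1)$.

**Lemma 9 (Profile Lemma).** *Fix $\eta,\rho\in(0,1)$. In the abundant regime there is $\kappa>0$ such that w.h.p., for all $k_0\le k\le u/2$,*
$$T_k(Z_ub)\le\|b\|\,(\mu(k/u)+o(1))\quad\text{for all }b, \tag{10}$$
*and, whenever $a^2+\|b\|^2=1$ and $|a|\ge\eta$,*
$$T_k(at_u+Z_ub)\ge\big(\|b\|+\rho|a|/\sqrt L\big)\mu(k/u)+\kappa. \tag{11}$$

*Proof.* Condition on $t_u$, which has norm at most $2\sqrt u$ w.h.p. Let $M_k(a,r)=\mathbb E_{\mathbf g}T_k(at_u+r\mathbf g)$.

The function $T_k$ is $k^{-1/2}$-Lipschitz. So for fixed $(a,b)$ in the unit ball, $T_k(at_u+Z_ub)$ differs from $M_k(a,\|b\|)$ by more than $L^{-1/4}$ with probability at most $2\exp(-dL^{3/2}/2)$. Take a union bound over $k$ and over a $\sqrt{d/u}$-net of the ball, which has $e^{O(dL)}$ points. Both quantities are w.h.p. $O(\sqrt{u/k})$-Lipschitz in $(a,b)$, so leaving the net costs $O(1/L)$. Hence, uniformly,
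$$T_k(at_u+Z_ub)=M_k(a,\|b\|)+o(1). \tag{12}$$
Exchanging the minimum and the expectation gives $M_k(0,1)\le\mu(k/u)$, which proves (10).

For (11), put $p=k/u$ and $r=\|b\|$. We treat small and large $p$ separately.

*Small $p$.* Let $N>2k$. By Chebyshev's inequality, at least $k$ of $N$ independent standard Gaussians exceed $\zeta_{2k/N}$ with probability at least $1/2$. A mean and a median differ by at most one standard deviation, so
$$\mathbb ET_k(g_1,\dots,g_N)\ge\zeta_{2k/N}-k^{-1/2}. \tag{13}$$
Since $t$ is symmetric and $\mathbb Et^2=1$, we have $\nu:=\frac12\Pr(t\ge1)>0$. W.h.p., for either sign of $a$, at least $\nu u$ unlabeled indices satisfy $at_i\ge|a|$. Restricting to these indices gives
$$M_k(a,r)\ge|a|+r\zeta_{2p/\nu}-o(1).$$
Choose a constant $\delta\in(0,\nu/2)$ such that $\zeta_{2p/\nu}\ge\mu(p)-(1-\rho)\eta/2$ for all $p\le\delta$. Since $\mu(p)/\sqrt L\le1+o(1)$, inequality (11) holds for $p\le\delta$ with any $\kappa<(1-\rho)\eta/2$.

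*The range $\delta\le p\le1/2$.* The empirical law of the pairs $(t_i,g_i)$ converges to the law of $(t,g)$ in expected Wasserstein-1 distance, and $\mathcal T_p$ is $1/p$-Lipschitz for that distance. Thus w.h.p. $M_k(a,r)=\mathcal T_p(at+rg)+o(1)$ uniformly.

We claim that $\mathcal T_p(at+rg)>r\mu(p)$ when $a\neq0$. For $r>0$, the function $x\mapsto\mathbb E(x+rg-\zeta)_+$ is strictly convex, and $at$ is centered and nonconstant. Jensen's inequality at the minimizing $\zeta$ gives the claim. For $r=0$, the top $p$-fraction of a centered nonconstant variable has positive mean.

By continuity and compactness, the gap is bounded below over the allowed $(a,r,p)$. In this range $\mu(p)/\sqrt L\to0$, so (11) follows. □

#### B.2.2. Step 2

All singular values of $(t,Z)$ are $(1+o(1))\sqrt n$ w.h.p., by Fact 2 together with $\|t\|^2=(1+o(1))n$ and $\|Z^\top t\|=O(\sqrt{nd})$. Therefore $\|X\|^2=(1+o(1))n\sigma^2$, and
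$$\|Xw\|^2=(1+o(1))\,n(a^2+\|b\|^2),\qquad Q(w)=(1-\sigma^{-2})a^2+o(a^2+\|b\|^2). \tag{14}$$

Let $t_0=\mathbf 1^\top t_u/\sqrt u$, and let $b_0=R^+(t_0,t_1,\dots,t_l)^\top$, where $R^+$ is the pseudoinverse. We have $\mathbb Et_0^2=1$ and $d/L\to\infty$. The law of large numbers then gives $\sum_{i=0}^lt_i^2\le(1-\varepsilon+o(1))d/L$ w.h.p. By Fact 2,
$$\|b_0\|\le\rho/\sqrt L,\qquad\text{where }\rho=1-\varepsilon/2.$$

Take any $w$ with $a^2+\|b\|^2=1$ and $|a|\ge\eta$. The vector $v=P_Vb+ab_0$ lies in $V$, and
$$\|v\|\le r':=\|b\|+\rho|a|/\sqrt L.$$
Let $e$ be given by Lemma 8(a), and set $b'=v+e$ and $w'=(0,b'/\sigma)$. We check that $w'$ is a rival of $w$. Write $f=X_uw$ and $f'=X_uw'$.

- We have $Rb'=Rb+a(t_0,\dots,t_l)^\top$. So the labeled outputs agree, and $f$ and $f'$ have equal sums.
- We have $\|b'\|\le r'\sqrt{1+L^{-2/3}}$. For $k_0\le k\le u/2$, use (10), (11) and $\mu(k/u)\le\sqrt L+o(1)$ to get
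$$T_k(\pm f')\le r'\mu(k/u)+o(1)\le T_k(\pm f).$$
- For $k<k_0$, Lemma 8(a) and (11) give
$$T_k(\pm f')\le\|f'\|_\infty\le r'\mu(k_0/u)+o(1)\le T_{k_0}(\pm f)\le T_k(\pm f).$$
- By (14), $Q(w')=o(1)<Q(w)$.

By (M1), $w'$ is a rival of $w$. By Lemma 6, a nonzero CIR solution therefore has $|a|<\eta$ after normalization. Its error is $\mathbb E\,\Phi(-ayt/\|b\|)$, which differs from $1/2$ by at most $|a|/(\sqrt{2\pi}\|b\|)\le\eta$. The zero vector has error $1/2$. This proves (i).

For (iii), $l=o(d)$ gives $\|b_0\|=o(1)$ w.h.p. For $w$ as above, take $b'=b+ab_0$. Then $w'=(0,b'/\sigma)$ has the same labeled outputs as $w$. By (14), it has smaller $Q$ and smaller $\|Xw'\|$. A CIR of the form (1) is the labeled loss plus nonnegative multiples of $Q(w)$ and $\|Xw\|^2$. So no nonzero multiple of $w$ is its unique minimizer, and the error bound follows as before. □

### B.3. Proof of Theorems 3(ii) and 4(ii)

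In both settings, $l\to\infty$ and $\Psi(l,u)\ge(1+\varepsilon')d$ for some constant $\varepsilon'>0$. For Theorem 4, this follows from the homogeneity of $\Psi$. For Theorem 3, there are two cases:

- If $\tau\ge\sqrt L-2$, then $l\tau^2\ge(1+\varepsilon-o(1))d$.
- If $\tau<\sqrt L-2$, then $u\,\mathbb E(g-\tau)_+^2\ge u\,\Phi(1-\sqrt L)\gg d$.

The target is feasible and has zero loss. Any solution $(a,b/\sigma)$ therefore satisfies $1-a-y_iz_i^\top b\ge0$ for all $i$, with equality for $i\le l$. If $b=0$, then $a=1$.

Let $\hat Z$ be the Gaussian matrix with rows $y_iz_i$, and let
$$\mathcal K=\{s\in\mathbb R^n:\mathbf 1^\top s=0,\ s_i\le0\text{ for }i>l\}.$$
The constraints imply $s^\top\hat Z(-b)\le0$ for all $s\in\mathcal K$. Let $S$ be the set of unit vectors in $\mathcal K$. It thus suffices to show that $\min_{\|b\|=1}\max_{s\in S}s^\top\hat Zb>0$ w.h.p.

Put $\Delta=\max_{s\in S}\mathbf g^\top s$, which is nonnegative for $l\ge2$. Let $\tau$ be the minimizer in $\Psi(l,u)$. Define $s_i=g_i+\tau$ for $i\le l$, and $s_i=\min(g_i+\tau,0)$ for $i>l$. Then $\mathbb E\|s\|^2=\Psi(l,u)$. By (5), the sum $\Sigma=\mathbf 1^\top s$ has mean zero, so $\mathbb E\Sigma^2\le\Psi(l,u)$ by independence.

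Subtracting $\Sigma/l$ from each labeled coordinate gives a vector $\tilde s\in\mathcal K$, and
$$\Delta^2\ge2\mathbf g^\top\tilde s-\|\tilde s\|^2=2(\mathbf g+\tau\mathbf 1)^\top\tilde s-\|\tilde s\|^2=\|s\|^2-\Sigma^2/l.$$
Since $\operatorname{Var}\Delta\le1$, we get $(\mathbb E\Delta)^2\ge(1-1/l)\Psi(l,u)-1$. Hence $\mathbb E\Delta-\sqrt d\to\infty$. Inequality (8) and Fact 1 finish the proof. □

### B.4. Proof of Theorem 4(i)

We first find a direction that lowers the confidence of $w^*$ at every unlabeled point. We then use it on a whole neighborhood of $w^*$.

#### B.4.1. Step 1

Write $\Psi=\Psi(\alpha,\beta)<1$, so that $\alpha<1$, and let $\tau>0$ be the minimizer. By (5), $\beta\,\mathbb E(g+\tau)_+=(\alpha+\beta)\tau$. Condition on the labels, which satisfy $\sum_{i>l}y_i=o(u)$ w.h.p.

For a small constant $\delta>0$, let $\mathcal H$ be the set of $h\in\mathbb R^n$ with
$$h_i=0\ \ (i\le l),\qquad\delta\le h_i\le2/\delta\ \ (i>l),\qquad\sum_iy_ih_i=0,\qquad\sum_ih_i\le\sigma n\tau.$$
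To find a point of $\mathcal H$ near $\tau\mathbf 1+\mathbf g$, set the labeled coordinates to zero and clip the others to $[2\delta,1/\delta]$. Then subtract from the unlabeled coordinates the multiple of $y_u$ that makes $\sum_iy_ih_i=0$. This last step changes each coordinate by $o(1)$ w.h.p.

By the law of large numbers, $\|\tau\mathbf 1+\mathbf g-h\|^2/d$ and $\sum_ih_i/n$ converge in probability. Their limits tend to $\Psi$ and $\tau$ as $\delta\to0$. For small fixed $\delta$, we therefore have $h\in\mathcal H$ w.h.p., and Fact 1 gives
$$\mathbb E\operatorname{dist}(\mathbf g,\mathcal H-\tau\mathbf 1)\le\sqrt{(1+\Psi)d/2}+1.$$

Apply Lemma 7 with $r_1=0$ and $Z_2=\hat Z$. W.h.p. it gives $\|b_1\|\le1$ such that $h:=\tau\mathbf 1+\hat Zb_1\in\mathcal H$. The vector $v=(\tau,b_1/\sigma)$ then satisfies $(Xv)_i=y_ih_i$.

A single nuisance column shows that $\|X\|^2\ge(1-o(1))n\sigma^2$. Hence, for $\theta>0$,
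$$Q(w^*-\theta v)\le Q(w^*)-2\theta\tau\big(1-\sigma^{-1}-o(1)\big)+\theta^2(\tau^2+1).$$
Fix constants $\theta\in(0,\delta/2]$ and $\kappa>0$ for which the right-hand side is at most $Q(w^*)-\kappa$. For this $\theta$ we also have $\|X_u(w^*-\theta v)\|_\infty\le1-\theta\delta$.

#### B.4.2. Step 2

Let $w=(1,b/\sigma)$ with $\|b\|\le\eta$. Lemma 8(c), applied to $P_Vb$, gives $b'$ with $Rb'=Rb$ and $\|b'\|+\|Z_ub'\|_\infty\le C\eta$. Set $w'=(1,b'/\sigma)-\theta v$.

Then $w'$ and $w$ have the same labeled outputs and the same sum of unlabeled outputs. Moreover,
$$\|X_uw'\|_\infty\le1-\theta\delta+C\eta,\qquad Q(w')\le Q(w)-\kappa+O(\eta).$$

Averaging $X_uw$ within each class is a doubly stochastic operation. The class means of the $z_i$ have norm $O(1)$ w.h.p., so the averaged vector takes two values $f_\pm=\pm1+O(\eta)$. For a small constant $\eta$, every entry of $X_uw'$ is a convex combination of $f_+$ and $f_-$. Since the sums agree, the matrix of combination weights satisfies (M2). Thus $w'$ is a rival of $w$.

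By Lemma 6, every CIR solution has $a\le0$ or $\|b\|>\eta a$. Its error is therefore at least $c_0=\Phi(-1/\eta)$. □

### B.5. Proof of Theorem 5

Let $W$ stack $A\in\mathbb R^{c\times c}$ above $B/\sigma$, so that $XW=YA+ZB$.

#### B.5.1. Below the threshold

Put $\bar Y=Y-\mathbf 1\mathbf 1^\top/c$, whose entries have mean zero and variance $(c-1)/c^2$. Define
$$B_0=R^+\begin{pmatrix}\mathbf 1^\top\bar Y_u/\sqrt u\\ \bar Y_l\end{pmatrix}.$$
Then $B_0\mathbf 1=0$. As in B.2.2, w.h.p. every column of $B_0$ has norm at most $\rho/(c\sqrt L)$, where $\rho=1-\varepsilon/2$.

Fix $\rho'\in(\rho,1)$. Let $\Xi$ keep those rows of $\tilde ZB_0$ that have an entry of absolute value above $\rho'/c$, and let its other rows be zero. The matrix $\tilde Z$ is independent of $B_0$. Bounding the squared norm of a kept row by $c$ times its largest squared entry gives
$$\mathbb E\big[\|\Xi\|_F^2\mid B_0\big]\le\frac uL\,\mathbb E\big[g^2;\,|g|>\sqrt L\,\rho'/\rho\big]=o(d/L).$$

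Apply Lemma 8(b) to the first $c-1$ columns of $\Xi$. Use the resulting vectors as the first $c-1$ columns of a matrix $B_1$, and choose its last column so that $B_1\mathbf 1=0$. Then $RB_1=0$ and $\|B_1\|_F=o(1)$ w.h.p. Since $\Xi\mathbf 1=0$, all entries of $\Xi+Z_uB_1$ are $o(1)$. By (9), every entry of
$$Z_u(B_0+B_1)=(Z_u-\tilde Z)B_0+(\tilde ZB_0-\Xi)+(\Xi+Z_uB_1)$$
has absolute value at most $\rho'/c+o(1)<1/c$.

Let $W'$ correspond to $A=\mathbf 1\mathbf 1^\top/c$ and $B=B_0+B_1$. Its labeled outputs are $Y_l$. Its unlabeled outputs are probability vectors with the same column sums as $Y_u$, so (M2) applies. Finally,
$$Q(W')\le1+o(1)<c-\sigma^{-2}-o(1)\le Q(W^*).$$
Thus $W'$ is a rival of $W^*$, and Lemma 6 applies.

#### B.5.2. Above the threshold

Every solution of SCLS is feasible and has zero loss. We show that only $W^*$ has both properties. Discarding labeled points only weakens them, so we may assume $l=\lceil(1+\varepsilon)l^*\rceil$.

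The matrix $X$ has full column rank w.h.p., so $XW\mathbf 1=\mathbf 1=Y\mathbf 1$ implies $A\mathbf 1=\mathbf 1$.

Apply (12) and (13), with $a=0$ and $k=k_0$, to the $(1+o(1))u/c$ unlabeled rows of each class $j$. W.h.p. this gives
$$\min_{i>l:\,y_i=j}z_i^\top b\le-(\sqrt L-o(1))\|b\|\quad\text{for all }b\text{ and }j.$$
Let $b_k$ be the $k$-th column of $B$, and let $r_k=\min_jA_{jk}$. Nonnegativity of the outputs implies $r_k\ge(\sqrt L-o(1))\|b_k\|\ge0$.

Zero loss means $Z_lb_k=Y_l(I-A)e_k$. W.h.p. $\|Z_l\|^2=(1+o(1))d$, and each class has $(1+o(1))l/c$ labeled points. Hence, for every $k$,
$$r_k^2\ge(1-o(1))L\|b_k\|^2\ge\frac{1+\varepsilon/2}{c(c-1)}\,\|(I-A)e_k\|^2. \tag{15}$$

Choose $k$ with the smallest $r_k$. Then
$$1-A_{kk}=\sum_{j\ne k}A_{kj}\ge\sum_{j\ne k}r_j\ge(c-1)r_k, \tag{16}$$
and the other $c-1$ entries of $(I-A)e_k$ have absolute value at least $r_k$. Thus $\|(I-A)e_k\|^2\ge c(c-1)r_k^2$, and (15) forces $r_k=0$.

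Now (15) gives $A_{kk}=1$, so (16) gives $r_j=0$ for all $j$. A last application of (15) yields $A=I$ and $B=0$, that is, $W=W^*$. □
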